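# How Many Graphs Can Share Their Spectral Distances? Bounds for Sparse Spectra, Strongly Regular Graphs and Hadamard Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang represent a graph by the multiset of its spectral distances, aiming for a representation that is both unique and sparse. We study how badly uniqueness can fail on $n$ vertices. We construct $2^{\Omega(n^2/\log n)}$ non-isomorphic graphs with edge weights in $\{1,2\}$ that share this multiset for every filter. In the other direction, for bounded integer weights, at most $2^{O(n^2\log(2K)(\log\log n)^2/\log n)}$ connected graphs have at most $K$ distinct harmonic distances. For strongly regular graphs, the classical counterexamples to uniqueness, we obtain the bound $2^{O(n^2/\log n)}$. The same bound holds for Hadamard matrices of order $n$. It also holds for binary matrices with $n$ columns and a prescribed Gram matrix, where it is optimal in the worst case. The upper bounds rest on an inverse Littlewood–Offord theorem for dependent coordinates, which we deduce from the polynomial Freiman–Ruzsa theorem.

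## 1 Introduction

A graph feature can be used for learning only to the extent that it tells graphs apart. The family of graph spectral distances (FGSD) of Verma and Zhang [1] assigns a distance $S_f(x,y)$ to each pair of vertices. For injective $f$, the labeled distance matrix determines the graph. The feature, however, is the unlabeled multiset of distances, called the *graph spectrum*. It is *sparse* when it has few distinct values.

Sparsity works against uniqueness. A connected strongly regular graph has at most two distinct distances, and all such graphs with the same parameters have the same spectrum for every $f$. This raises a quantitative question. A graph takes order $n^2$ bits to describe, so how many of them can the spectrum lose? Even for strongly regular graphs, we know of no earlier argument that rules out a constant fraction.

Our contributions are as follows.

- With edge weights in $\{1,2\}$, the whole family of spectra can lose $\Omega(n^2/\log n)$ bits.
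- With bounded integer weights, a harmonic spectrum with $K$ distinct values loses $o(n^2)$ bits whenever $\log K=o(\log n/(\log\log n)^2)$.
- There are at most $2^{O(n^2/\log n)}$ strongly regular graphs, and at most $2^{O(n^2/\log n)}$ Hadamard matrices, of order $n$.

We do not obtain an $o(n^2)$ bound for spectra with arbitrarily many distinct values.

## 2 Related Work

**Graphs with equal spectra.** The harmonic spectrum is also called the resistance spectrum. Xu, Zhou and Pan [2] construct arbitrarily large families sharing it, and Wang [3] shows that it determines complete bipartite graphs. Latin square graphs give $2^{\Theta(n\log n)}$ strongly regular graphs with equal parameters [4], and hence equal spectra.

**Counting.** Elementary linear algebra bounds the number of Hadamard matrices by $2^{\binom{n+1}{2}}$. The best earlier bound we know is $2^{(1-c)n^2/2}$ for a small constant $c>0$, due to Ferber, Jain and Zhao [5]. They use anti-concentration for independent signs, and they conjecture that the truth is $2^{O(n\log n)}$.

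**Methods.** Counting vectors with large concentration probability is a theme of inverse Littlewood–Offord theory [6], where the coordinates are normally independent. The closest precedent for our Theorem 5 is the approximate duality theorem of Ben-Sasson, Lovett and Ron-Zewi [7]. They apply the polynomial Freiman–Ruzsa conjecture, since proved in [8], to biased inner products over $\mathbb F_2$. We need integer inner products with an atom of polynomially small mass. For this we use the flattening method of Bourgain and Gamburd [9], together with reduction modulo 2 and dilation by 2, as in [10]. Our encoding follows the idea of Kleitman and Winston [11]. Lemma 3 is a lattice analogue of the density-restoring partitions of [12].

## 3 Multiplicity of the Graph Spectrum

**Notations:** Fix an integer $w\ge1$. Graphs are connected and loopless, with vertex set $[n]$ and a symmetric weight matrix $W$ with entries in $\{0,\dots,w\}$. Thus $w=1$ gives simple graphs. We write $d_u$ for the weighted degrees, $L$ for the Laplacian and $J$ for an all-ones matrix. For a real function $f$ with $f(0)=0$, put

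$$S_f(x,y)=(e_x-e_y)^Tf(L)(e_x-e_y).$$

Let $\mathcal R_f(G)$ be the multiset of these values over pairs $x\ne y$. The *harmonic distance* is the case $f(L)=L^+$, the effective resistance.

Logarithms have base 2, $\|\cdot\|$ is the Euclidean norm, and $\mathcal Q=\{0,\dots,w\}^n$. Implied constants may depend on $w$ only,ints and $n$ is sufficiently large.

**Theorem 1 (Large Classes with Equal Spectra)** *For $w=2$ there are $2^{\Omega(n^2/\log n)}$ pairwise non-isomorphic graphs having the same $\mathcal R_f$ for every $f$. For $w=1$ and infinitely many $n$, there are $2^{\Omega(n^{3/2}/\sqrt{\log n})}$ such graphs.*

**Theorem 2 (Sparse Harmonic Spectra)** *For every $K\ge 1$, the number of graphs with at most $K$ distinct harmonic distances is at most*

$$2^{O\left(n^2\log(2K)(\log\log n)^2/\log n\right)}.$$

*In particular, this bounds the number of graphs sharing any one such spectrum.*

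**Theorem 3 (Strongly Regular Graphs and Gram Matrices)** *Each of the following sets has size at most $2^{O(n^2/\log n)}$:*

1. *the strongly regular simple graphs on $[n]$;*
2. *for any $m$ and any $m\times m$ matrix $S$, the matrices $X\in\{0,\dots,w\}^{m\times n}$ with $XX^T=S$;*
3. *the Hadamard matrices of order $n$.*

*For some $m$ and $S$, the second set has size $2^{\Omega(n^2/\log n)}$.*

Both upper bounds come from one statement about bilinear constraints. In the next two theorems, $\gamma\in(0,1/4]$ is an absolute constant, fixed in Section 8.

**Theorem 4 (Encoding)** *Let $m\le n$, let $1\le\kappa\le\log^5n$, and let $\mathcal Y$ be a set of at most $n^{\gamma/4}$ rational numbers. Let $\mathcal F$ be a family in which each member has vectors $x_v\in\mathcal Q$ and $y_v\in\mathcal Y^n$ for $v\in[m]$, and is determined by its vectors $x_v$. Assume:*

*(a) There are functions $c_{uv}$, common to all members, with $\langle x_u,y_v\rangle=c_{uv}(y_v)$ for $u\ne v$.*

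*(b) For any two members and every $v$,*

$$\|y_v-y_v'\|\le\kappa\sqrt n,\qquad \langle x_v-x_v',\,y_v-y_v'\rangle\ge\|x_v-x_v'\|^2-\frac n{\log^2n}.$$

*Then $\log|\mathcal F|=O\big(n^2\log(2|\mathcal Y|)(\log\log n)^2/\log n\big)$. If always $y_v=x_v$, then $\log|\mathcal F|=O(n^2/\log n)$.*

Once $y_v$ is revealed, (a) confines every other row to a hyperplane. We want this to save order $\log n$ bits per row. The difficulty is that after many such restrictions the coordinates of a row are far from independent. We replace independence by the following condition.

For a probability measure $\nu$ on $\mathcal Q$, let $\Lambda(\nu)$ be the lattice generated by differences of points in its support. Fix $x_0$ in the support. Call $\nu$ *$\lambda$-spread* if, for every surjective homomorphism $\pi:\Lambda(\nu)\to\mathbb F_2^r$, each fiber of $x\mapsto\pi(x-x_0)$ has mass at most $2^{-\lambda r}$. Throughout, put

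$$\lambda=n^{-\gamma},\qquad\delta=n^{-\gamma/5}.$$

Call $y$ *concentrated* for $\nu$ if $\langle x,y\rangle$ takes some value with $\nu$-probability at least $\delta$.

**Theorem 5 (Few Concentrated Directions)** *Let $\nu$ be a $\lambda$-spread probability measure on $\mathcal Q$, and let $\mathcal Y$ be a set of at most $n^{\gamma/4}$ rational numbers. The concentrated vectors $y\in\mathcal Y^n$ induce at most $2^{n^{1-\gamma/2}}$ distinct linear functionals on $\Lambda(\nu)$.*

## 4 Proof of Theorem 1

**Lemma 1** *Fix $n,m,q$ and $\alpha>0$. For a $\{0,\pm1\}$-matrix $B$ with $m$ rows and $BB^T=qI$, form the $2m\times(n-2m)$ matrix*

$$C=\begin{pmatrix}B&-B&0\\-B&B&0\end{pmatrix},$$

*where the zero blocks may be empty. The bipartite graphs with biadjacency matrices $\alpha(J+C)$ fall into $n^{O(m)}$ classes, on each of which every $\mathcal R_f$ is constant.*

**Proof:** The row and column sums of $C$ vanish, and $CC^TC=4qC$. Consider ten $n\times n$ matrices, each supported on one block: the identity on either side, $J$ in each of the four blocks, and $C,C^T,CC^T,C^TC$. The product of any two is a multiple of one of the ten. These multiples, and the ten traces, depend only on the fixed parameters. The Laplacian is a fixed linear combination of the ten matrices.

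Hence $\operatorname{tr}L^k$ is independent of $B$ for every $k$, and so are the eigenvalues of $L$. Thus $f(L)$ is the same polynomial in $L$ for every $B$, and therefore the same combination of the ten matrices.

It follows that $S_f(x,y)$ is determined by $f$, the sides containing $x$ and $y$, and the following data. For two rows or two columns of $C$, we need their squared distance. For a row and a column, we need their common entry and the squared norm of the column. Two rows have squared distance $4q$ or $8q$, so there are $O(m)$ types of pairs in all. Classify the graphs by the number of pairs of each type. ∎

**Case I: $w=2$.** Put $q=\lfloor n/10\rfloor$ and $m=\lfloor q/(2\log n)\rfloor$. We choose $m$ mutually orthogonal rows in $\{0,\pm1\}^q$ one at a time.

The $2^q$ binary vectors give at most $(q+1)^m\le2^{q/2}$ different lists of inner products with the earlier rows. Some list is therefore shared by at least $2^{q/2}$ vectors. Subtracting a fixed one of them from each gives at least $2^{q/2}$ choices for the next row. In total we obtain at least $2^{mq/2}$ matrices.

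Next we raise every squared row norm to $q$. For each $j\ge0$ with $2^j\le q$, a direct sum of Sylvester–Hadamard matrices supplies $m$ orthogonal $\{0,\pm1\}$-vectors of squared norm $2^j$ on at most $m+2^j$ new coordinates. Append the $i$th vector to row $i$ if binary digit $j$ of that row's original deficit is 1. Otherwise append zeros.

The resulting $B$ satisfies $BB^T=qI$ and has at most $q+m\log n+2q\le3.5q$ columns. So $C$ can be formed with at least one zero column. With $\alpha=1$, the weights lie in $\{0,1,2\}$, and the zero column makes the graph connected. Dividing $2^{mq/2}$ by $n!$ and by the number of classes in Lemma 1 leaves $2^{\Omega(n^2/\log n)}$.

**Case II: $w=1$.** Let $m$ be a large power of 2, and put $p=2m\log m$. The matrices in $\{\pm1\}^{m\times p}$ have at most $(p+1)^{m^2/2}\le 2^{mp/2}$ Gram matrices. So at least $2^{mp/2}$ of them share a Gram matrix $S$. Choose $B_1,\dots,B_m$ freely among these.

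Let $E_i$ be the diagonal matrix formed from column $i$ of a Hadamard matrix of order $m$, and put $B=(E_1B_1|\cdots|E_mB_m)$. Then $BB^T=\sum_iE_iSE_i=mpI$.

Take $n=2m+2mp$ and $\alpha=1/2$. The graph is simple. It is connected because vertices coming from different rows of $B$ have a common neighbor, and no vertex is isolated. There are at least $2^{m^2p/2}=2^{\Omega(n^{3/2}/\sqrt{\log n})}$ choices of $B$, and we finish as in Case I. ∎

## 5 Proof of Theorem 2

We may assume $K+1\le n^{\gamma/4}$, since otherwise the bound exceeds the total number of graphs. We will record $O(n^2/\log n)$ bits about each graph, and then apply Theorem 4 to the graphs with a given record.

Let $R$ be the matrix of harmonic distances, and let $\ell$ be the diagonal of $L^+$. From $R=\ell\mathbf 1^T+\mathbf 1\ell^T-2L^+$ we obtain

$$LR=t\mathbf 1^T-2I,\qquad\text{where } t_u=2-\sum_zW_{uz}R_{uz}.\tag{1}$$

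**Step 1: Values and low degrees.** Record the distinct values in $R$, the degrees, and $t$. By the matrix-tree theorem, each distance is a ratio of integers at most $(wn)^n$. Given the values, each $t_u$ has at most $(wn+1)^K$ possibilities. The cost is $O(Kn\log n)$ bits.

Let $Z$ be the set of vertices of degree less than $n/\log^2n$, and let $T=[n]\setminus Z$. Record the rows of $W$ indexed by $Z$, at a cost of $O(n/\log n)$ bits each. If $T$ is empty, we are done. Otherwise $L_{ZZ}$ is invertible, by connectivity.

**Step 2: Distances approximate weights.** Let $D$ be the diagonal matrix of the degrees $d_u$, $u\in T$. Put

$$\Pi=L_{ZZ}^{-1}W_{ZT},\qquad B_0=W_{TZ}\Pi,\qquad B=W_{TT}+B_0.$$

The matrix $B_0$ is determined by the record. The rows of $\Pi$ are the hitting distributions on $T$, so they are probability vectors. Hence $B$ is symmetric and nonnegative, with row sums $d_u\le wn$.

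Moreover $B_{uv}\le w\pi_v$, where $\pi_v=1+\sum_z\Pi_{zv}$ and $\sum_v\pi_v=n$. It follows that $\|B\|_F^2\le\sum_vw\pi_vd_v\le w^2n^2$. So $N=D^{-1/2}BD^{-1/2}$ satisfies

$$\|N\|_F\le w\log^2n.\tag{2}$$

The Schur complement of $L$ onto $T$ is $D-B$, and it has the same effective resistances on $T$. These can be computed from its generalized inverse $D^{-1/2}(I-N)^+D^{-1/2}$. Write $(I-N)^+=I+N+\psi(N)$, where $\psi(s)=s^2/(1-s)$ for $s\ne1$ and $\psi(1)=-2$. Then

$$-\tfrac12DR_{TT}D=D+B+D^{1/2}\psi(N)D^{1/2}+(\text{a matrix of rank at most }2).$$

By (2), only $O(\sqrt n\log^4n)$ eigenvalues $s$ of $N$ have $|s|>n^{-1/4}$. The others satisfy $|\psi(s)|\le2n^{-1/4}|s|$. Therefore

$$-\tfrac12DR_{TT}D=W_{TT}+D+B_0+F+E,\qquad\|E\|_F=O(n^{3/4}\log^2n),\tag{3}$$

where $F$ has rank $O(\sqrt n\log^4n)$.

All distances are at most $n$, so (3) gives $\|F\|_F\le n^{O(1)}$. By rounding a singular value decomposition, we can record $F$ to within Frobenius error 1 using $O(n^{3/2}\log^5n)$ bits. We absorb the rounding error into $E$, so that $F$ in (3) is now determined by the record.

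Only $O(n^{5/6}\log^4n)$ rows of $E$ have norm greater than $n^{1/3}$. Record their indices and the corresponding rows of $W$. Let $T'$ be the rest of $T$. The whole record has $O(n^2/\log n)$ bits.

**Step 3: Applying Theorem 4.** Fix a record. For $v\in T'$ put

$$x_v=W_{Tv},\qquad y_v=-\tfrac12w^2n^2R_{Tv},$$

both extended by zeros on $Z$. The vectors $x_v$ and the record determine the graph. The entries of $y_v$ lie in a fixed set of at most $K+1$ rationals.

For distinct $u,v\in T'$, equation (1) gives

$$W_{uT}R_{Tv}=d_uR_{uv}-t_u-W_{uZ}R_{Zv},\qquad R_{Zv}=L_{ZZ}^{-1}(t_Z+W_{ZT}R_{Tv}).$$

So $\langle x_u,y_v\rangle$ is determined by $y_v$ and the record, which is condition (a).

For two graphs with this record, (3) gives

$$(y_v-y_v')_u=\frac{w^2n^2}{d_ud_v}\big((x_v-x_v')_u+\eta_u\big)\quad(u\in T),\qquad\|\eta\|\le2n^{1/3}.$$

The factor in front lies between 1 and $w^2\log^4n$. Hence $\|y_v-y_v'\|\le\sqrt n\log^5n$, and

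$$\langle x_v-x_v',y_v-y_v'\rangle\ge\|x_v-x_v'\|^2-O(n^{5/6}\log^4n).$$

This is condition (b). Apply Theorem 4 and sum over the records. ∎

## 6 Proof of Theorem 3

When $y_v=x_v$, condition (b) holds with $\kappa=w$. So only (a) needs checking.

**Case I: Strongly regular graphs.** There are at most $n^3$ parameter sets. Fix one, and let $x_v$ be row $v$ of the adjacency matrix. For $u\ne v$, the number $\langle x_u,x_v\rangle$ of common neighbors is determined by entry $u$ of $x_v$. Theorem 4 applies.

**Case II: Prescribed Gram matrix.** The linear relations among the rows of $X$ are exactly the vectors in $\ker S$. So a set of at most $n$ row indices, depending only on $S$, determines all of $X$. Apply Theorem 4 to these rows, with $c_{uv}=S_{uv}$.

For optimality, take $m=\lfloor n/(2\log(n+1))\rfloor$. The $2^{mn}$ binary matrices have at most $(n+1)^{m^2}\le2^{mn/2}$ Gram matrices. One of these occurs at least $2^{mn/2}$ times.

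**Case III: Hadamard matrices.** Fix the row sums of $H$, in at most $(n+1)^n$ ways. Together with $HH^T=nI$, they determine the Gram matrix of the binary matrix $(H+J)/2$. Now use Case II. ∎

## 7 Proof of Theorem 4

**Lemma 2 (Motzkin–Straus [13])** *Suppose a graph has independence number at most $k$, and its vertices have nonnegative weights $p_u$ with sum $p$. Then $\sum_up_u^2+2\sum_{\{u,v\}\in E}p_up_v\ge p^2/k$.*

**Lemma 3 (Partition into Spread Parts)** *The support of any probability measure $\nu$ on $\mathcal Q$ has an ordered partition such that the conditional measure on each part is $\lambda$-spread, and every point of mass at least $1/|\mathcal Q|$ lies in one of the first $2^{n^{1-\gamma/2}}$ parts.*

**Proof:** For a lattice $\Lambda$ generated by differences of points of $\mathcal Q$, put

$$\Psi(\Lambda)=\log\det\Lambda-\operatorname{rank}(\Lambda)\log(2w\sqrt n).$$

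Here $\det\Lambda$ is the covolume in the real span, and the zero lattice has determinant 1. Integrality and Hadamard's inequality give $-n\log(2w\sqrt n)\le\Psi\le0$.

Suppose the current measure, with lattice $\Lambda$, is not $\lambda$-spread. Condition it on a fiber of mass greater than $2^{-\lambda r}$ for some surjection $\pi:\Lambda\to\mathbb F_2^r$. Let $\Lambda'\subseteq\ker\pi$ be the new lattice, let $j$ be the drop in rank, and put $\Lambda_0=\Lambda\cap\operatorname{span}\Lambda'$.

The group $\Lambda/\Lambda_0$ is free of rank $j$, so $[\Lambda_0:\Lambda']\ge|\pi(\Lambda_0)|\ge2^{r-j}$. Adjoining to $\Lambda_0$ a suitable $j$ generators of $\Lambda$ gives a sublattice of finite index in $\Lambda$. Hence $\det\Lambda\le(w\sqrt n)^j\det\Lambda_0$. These two inequalities give $\Psi(\Lambda')\ge\Psi(\Lambda)+r$.

Repeated conditioning therefore ends at a $\lambda$-spread part of mass at least $2^{-b}$, where $b=\lambda n\log(2w\sqrt n)$. Remove this part and repeat on the remainder. After $i$ parts, the remaining mass is at most $(1-2^{-b})^i$. So a point of mass at least $1/|\mathcal Q|$ is covered within $1+2^b\ln|\mathcal Q|\le2^{n^{1-\gamma/2}}$ parts. ∎

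Fix one such partition for every measure. We now describe a member of $\mathcal F$ to a decoder who knows $\mathcal F$.

Encoder and decoder maintain probability measures $\nu_v$ on $\mathcal Q$, initially uniform. Put

$$\ell_v=-\log\nu_v(x_v).$$

These numbers start at $h_0=n\log(w+1)$ and will never increase. Let $P_v$ be the part of $\nu_v$ containing $x_v$, and let $V_v$ be the real span of $P_v-P_v$. The decoder knows $\nu_v$, but need not know $\ell_v$ or $P_v$.

For $u\ne v$, condition (a) places $x_u$ in the set

$$\mathcal H_{uv}=\{x:\langle x,y_v\rangle=c_{uv}(y_v)\}.$$

Say that $v$ *cuts* $u$ if $\nu_u(\mathcal H_{uv}\mid P_u)<\delta$. By convention, each index cuts itself.

The encoding runs in rounds $\varepsilon=1,\frac12,\frac14,\dots$, for as long as $\varepsilon\ge30/\log n$. At the start of a round, every $\ell_v$ is at most $h=\varepsilon h_0$. An index is *active* while $\ell_v>h/2$, and the round ends when no index is active. Put

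$$\beta=(\varepsilon/20)^2,\qquad\tau=\frac{\beta}{2w},\qquad k=\Big\lceil\frac4\varepsilon\log\Big(1+\frac{4\kappa}\tau\Big)\Big\rceil=O\Big(\frac{\log(2\kappa/\varepsilon)}{\varepsilon}\Big).$$

Each move falls under one of two cases. A constant number of bits announces the case or the end of the round.

**Case I: There are $k$ active indices, none of which cuts another.** Call them $v_1,\dots,v_k$. For some $i$, the spaces $U=\sum_{j<i}V_{v_j}$ and $V=V_{v_i}$ satisfy

$$\dim(U+V)-\dim U\le n/k.$$

Write $v=v_i$. Send $v_1,\dots,v_i$ and the positions of their parts, using Lemma 3. For each $j<i$, the vector $y_v$ is concentrated for the spread measure on $P_{v_j}$. Send the functional that it induces on $V_{v_j}$, using Theorem 5. The total cost is $O(kn^{1-\gamma/2})$ bits.

Consider all members of $\mathcal F$ for which $x_v'\in P_v$ and $y_v'$ induces these same functionals. Let $\mathcal L$ be the set of their vectors $x_v'$. The decoder can compute $\mathcal L$, and it contains $x_v$. We claim that

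$$|\mathcal L|\le2^{h/2}.\tag{4}$$

For these members, $y_v'-y_v\in U^\perp$. The orthogonal projection of $U^\perp$ onto $V$ has dimension $\dim V-\dim(U\cap V)\le n/k$. By (b), the projections of the vectors $y_v'-y_v$ lie in a ball of radius $\kappa\sqrt n$ in that space. Cover the ball by at most

$$(1+4\kappa/\tau)^{n/k}\le2^{\varepsilon n/4}$$

sets of diameter at most $\tau\sqrt n$.

Take two members whose projections lie in the same set. Since $x_v'-x_v''\in V$, condition (b) gives

$$\|x_v'-x_v''\|^2\le w\sqrt n\cdot\tau\sqrt n+n/\log^2n\le\beta n.$$

An integer vector $z$ with $\|z\|^2\le\beta n$ has $\|z\|_1\le\beta n$. Summing $\rho^{\|z\|_1}$ over $\mathbb Z^n$, with $\rho=\sqrt\beta$, bounds the number of such vectors by

$$\rho^{-\beta n}\Big(\frac{1+\rho}{1-\rho}\Big)^n\le2^{5\rho n}=2^{\varepsilon n/4}.$$

Thus $|\mathcal L|\le2^{\varepsilon n/2}$, which proves (4). Replace $\nu_v$ by the uniform measure on $\mathcal L$. The index $v$ becomes inactive, so Case I occurs at most $n$ times per round.

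**Case II: There are no such $k$ indices.** Give each active index $u$ the weight $p_u=2^{-j_u}$, where $j_u$ counts the earlier Case II moves of this round in which the chosen index cut $u$. Let $p$ be the total active weight.

Join two active indices if either cuts the other. By Lemma 2,

$$\sum_{v\text{ cuts }u}p_up_v\ge\frac{p^2}{2k}.$$

So some active $v$ cuts a set of active indices of weight at least $p/(2k)$. Choose this $v$.

Send $v$, and send $x_v$ in the Shannon code for $\nu_v$. This costs $O(\varepsilon n)$ bits. Then send $y_v$, using $O(n\log(2|\mathcal Y|))$ bits. This last transmission is omitted when always $y_v=x_v$.

Replace $\nu_v$ by the point mass at $x_v$. For each $u\ne v$, condition each part of $\nu_u$ on $\mathcal H_{uv}$ while keeping that part's total mass. Parts that miss $\mathcal H_{uv}$ are left unchanged. The decoder can make this update without knowing $P_u$. No $\ell_u$ increases, and if $v$ cuts $u\ne v$, then $\ell_u$ falls by more than $\log(1/\delta)$.

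**Length of the encoding.** The total active weight starts each round at most $n$. Case I does not increase it, and Case II multiplies it by at most $1-1/(4k)$. An active index has $j_u\le h/\log(1/\delta)$. So the total stays at least $2^{-h/\log(1/\delta)}$ until the round ends. The number of Case II moves in the round is therefore at most

$$1+4k\Big(\ln n+\frac h{\log(1/\delta)}\Big)=O\Big(\frac{n\log(2\kappa/\varepsilon)}{\log n}\Big).\tag{5}$$

There are $O(\log\log n)$ rounds, and always $k=O(\log^2n)$. All Case I moves together thus cost $O(n^{2-\gamma/2}\log^3n)$ bits. After the last round, every $\ell_v$ is $O(n/\log n)$. We then send all the vectors $x_v$ in $O(n^2/\log n)$ bits.

In general $\log(2\kappa/\varepsilon)=O(\log\log n)$, and (5) gives the first bound of the theorem. When $y_v=x_v$, take $\kappa=w$. The Case II moves then cost

$$\sum_{\varepsilon=1,1/2,\dots}O\Big(\varepsilon n\cdot\frac{n\log(2w/\varepsilon)}{\log n}\Big)=O\Big(\frac{n^2}{\log n}\Big).$$

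The message determines the member of $\mathcal F$, so both bounds follow. ∎

## 8 Proof of Theorem 5

For a probability measure $\mu$ on a finite abelian group, put $H_2(\mu)=-\log\sum_x\mu(x)^2$. Convolution does not decrease $H_2$. We use two published results.

**Lemma 4 (Weighted Balog–Szemerédi–Gowers Lemma [9, 14])** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mu$ be a symmetric probability measure on a finite abelian group, and put $g=H_2(\mu*\mu)-H_2(\mu)+2$. Then some set $A$ satisfies*

$$\mu(A)\ge2^{-C_0g},\qquad|A|\le2^{H_2(\mu)+C_0g},\qquad|A+A+A|\le2^{C_0g}|A|.$$

Here $A$ is a translate of the approximate subgroup given by the version in [14], applied with parameter $2^{g/2}\ge2$.

**Lemma 5 (Polynomial Freiman–Ruzsa Theorem [8])** *If $A\subseteq\mathbb F_2^r$ is nonempty and $|A+A|\le M|A|$, then $A$ is covered by at most $2M^{12}$ cosets of a subspace of size at most $|A|$.*

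Let $\Lambda=\Lambda(\nu)$ have rank $d\le n$. Let $\mu$ be the law of the difference of two independent samples from $\nu$, and let $\mu_t$ be its $2^t$-fold convolution. Put

$$l=\lceil\gamma\log n\rceil,\qquad a=\frac1{29C_0}.$$

The constants in Steps 1 and 2 are absolute. In particular, they do not depend on $\gamma$.

**Step 1: Sums fill $\Lambda$ modulo 2.** Define $\sigma_0=2^{-l}$, $s_0=0$, and

$$\sigma_{t+1}=\sigma_t+a\sigma_t(1-\sigma_t),\qquad s_{t+1}=(1+a)s_t+2.$$

We claim that every surjection $\pi:\Lambda\to\mathbb F_2^r$ satisfies

$$H_2(\pi\mu_t)\ge\sigma_tr-s_t.\tag{6}$$

For $t=0$ this holds because every atom of $\pi\mu$ has mass at most $2^{-\lambda r}$, and $\lambda\ge2^{-l}$.

Assume (6) at time $t$ for all surjections. Put $H=H_2(\pi\mu_t)$, and apply Lemmas 4 and 5 to $\pi\mu_t$. We obtain a subspace of codimension at least $r-H-C_0g$ with a coset of mass at least $2^{-14C_0g}$. Applying (6) to the quotient by this subspace gives

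$$\sigma_t(r-H-C_0g)-s_t\le28C_0g.$$

Hence $g\ge a\sigma_t(r-H)-as_t$. Using $H\ge\sigma_tr-s_t$, we get

$$H_2(\pi\mu_{t+1})=H+g-2\ge(1-a\sigma_t)H+a\sigma_tr-as_t-2\ge\sigma_{t+1}r-s_{t+1}.$$

This proves (6).

The ratio $\sigma_t/(1-\sigma_t)$ grows by a factor of at least $1+a$ at each step. So at some time $t_1=O(l)$ we have $1-\sigma_{t_1}\le2^{-l}$ and $s_{t_1}\le2^{O(l)}$.

**Step 2: Sums fill $\Lambda$ modulo $2^l$.** Define the deficits

$$\Delta_j(t)=jd-H_2(\mu_t\bmod2^j\Lambda).$$

They lie in $[0,jd]$ and do not increase with $t$. By Step 1, $\Delta_1(t)\le b:=2^{-l}d+s_{t_1}$ for $t\ge t_1$.

Let $j\ge2$, and apply Lemma 4 to $\mu_t$ on $\Lambda/2^j\Lambda$. For $i\le j$, let $A_i$ be the image of $A$ modulo $2^i\Lambda$. It has mass at least $2^{-C_0g}$, so Cauchy–Schwarz gives

$$\log|A_i|\ge id-\Delta_i(t)-2C_0g.$$

The set $\{2x:x\in A\}$ has exactly $|A_{j-1}|$ elements. Its translates by elements of $A$ that differ modulo $2\Lambda$ are disjoint, and they lie in $A+A+A$. Therefore

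$$|A_1|\,|A_{j-1}|\le|A+A+A|\le2^{jd-\Delta_j(t)+2C_0g}.$$

It follows that $6C_0g\ge\Delta_j(t)-\Delta_{j-1}(t)-\Delta_1(t)$.

Put $b'=b+2/a$. Since $g>0$ and $\Delta_j(t+1)=\Delta_j(t)-g+2$, we obtain

$$\Delta_j(t+1)\le(1-a)\Delta_j(t)+a\big(\Delta_{j-1}(t)+b'\big)\qquad(t\ge t_1).$$

This also holds for $j=1$, because $\Delta_0=0$ and $\Delta_1\le b$. Induction on $u$ now gives

$$\Delta_j(t_1+u)\le jb'+2^jd\,(1-a/2)^u.$$

Take $j=l$, and take $u=O(l)$ with $(1-a/2)^u\le4^{-l}$. We find an absolute constant $C_1\ge1$ and a time $t\le C_1l$ such that

$$\Delta_l(t)\le2l\,2^{-l}n+2^{C_1l}.$$

We now fix $\gamma=1/(4C_1)$. Then

$$2^t=O(n^{1/4}),\qquad\Delta_l(t)=O(n^{1-\gamma}\log n).\tag{7}$$

**Step 3: Counting functionals modulo 2.** The Fourier coefficients of $\mu$ on $\Lambda/2^l\Lambda$ are nonnegative. By Parseval's identity,

$$\sum_\xi\widehat\mu(\xi)^{2^{t+1}}=2^{\Delta_l(t)}.$$

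By (7), at most $2^{O(n^{1-\gamma}\log n)}$ characters satisfy $\widehat\mu(\xi)\ge2^{-l}$.

Let $z:\Lambda\to\mathbb Z$ be a homomorphism with $\mu(\ker z)\ge2^{1-l}$. Then

$$\sum_{c=0}^{2^l-1}\widehat\mu(cz/2^l)=2^l\,\mu\{x:z(x)\equiv0\bmod2^l\}\ge2.$$

The term $c=0$ equals 1, so some $c\ne0$ has $\widehat\mu(cz/2^l)\ge2^{-l}$. The pair $(c,\ cz\bmod2^l)$ determines $z$ modulo 2. Hence these functionals $z$ occupy at most

$$N_0=2^{O(n^{1-\gamma}\log n)}$$

residue classes modulo 2.

**Step 4: The remaining binary digits.** Multiply $\mathcal Y$ by a common denominator, so that $\mathcal Y\subset\mathbb Z$. Let $\mathcal B$ be the finite set of functionals on $\Lambda$ induced by concentrated vectors. Each $y\in\mathcal B$ has $\mu(\ker y)\ge\delta^2$.

Suppose $y_1,\dots,y_M\in\mathcal B$ are congruent modulo $2^j$ and pairwise incongruent modulo $2^{j+1}$. By Cauchy–Schwarz, the average of $\mu(\ker y_i\cap\ker y_{i'})$ over all $i,i'$ is at least $\delta^4$. So for some $i$, at least $\delta^4M/2$ indices $i'$ satisfy

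$$\mu(\ker y_i\cap\ker y_{i'})\ge\delta^4/2\ge2^{1-l}.$$

The corresponding integer functionals $(y_{i'}-y_i)/2^j$ are distinct modulo 2, and Step 3 applies to them. Thus $M\le2\delta^{-4}N_0$. This bounds the number of subclasses into which any class of $\mathcal B$ modulo $2^j$ can split.

It remains to bound the number $s$ of levels $j$ at which some class splits. Differences of support points generate $\Lambda$. So each such $j$ is the 2-adic valuation of a nonzero number $\langle x-x',y-y'\rangle$, with $x,x'\in\mathcal Q$ and $y,y'\in\mathcal Y^n$. This number is an integer combination of elements of $\mathcal Y$, with coefficients of absolute value at most $2wn$.

Choose one such number for each of the $s$ levels. Their valuations are distinct, so their $2^s$ subset sums are distinct. Hence $2^s\le(4wns+1)^{|\mathcal Y|}$, which gives $s=O(|\mathcal Y|\log n)$. We conclude that

$$\log|\mathcal B|\le s\log(2\delta^{-4}N_0)=O\big(n^{1-3\gamma/4}\log^2n\big)\le n^{1-\gamma/2}.\qquad∎$$

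## 9 Conclusion

For bounded integer weights, a sufficiently sparse harmonic spectrum leaves only $o(n^2)$ bits of the graph undetermined. With weights in $\{1,2\}$, all spectra together can leave $\Omega(n^2/\log n)$ bits undetermined.

Of our upper bounds, only the one for prescribed Gram matrices is shown to be optimal. The graphs of Theorem 1 may have polynomially many distinct distances, so they do not show that Theorem 2 is sharp. For such spectra, a row of distances costs order $n\log n$ bits to send, which cancels the saving in our encoding. We leave open whether, for fixed $w$, every harmonic spectrum is shared by at most $2^{O(n^2/\log n)}$ graphs.
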